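# Proportional Fairness for Unseen Clients in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model is usually trained on a sample of clients and then deployed to all of them. We determine how many clients are needed for the deployed model to be *proportionally fair* (PF) for the whole population. For models in a $d$-dimensional convex body and arbitrary nonnegative concave utilities,
$$\Theta\!\left(\frac{d}{\epsilon^2}\log\frac{d+1}{\delta}\right)$$
clients are sufficient, and in the worst case necessary, for $(1+\epsilon)$-approximate PF with probability $1-\delta$. No utility margin, Lipschitz constant or smoothness is assumed, and the same answer holds for core stability. Maximizing the Nash product of the sample can fail at every sample size, and shrinking its maximizer toward a fixed model needs $\Omega(d^2)$ clients. The optimal rate is attained by the *centroid* of a small power of the Nash product. The key step is a dimension-free bound on how much the choice of the sample can hurt any one client.

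## 1 Introduction

Federated learning (FL, McMahan et al., 2017) trains one model from the data of many clients. In a large deployment, only some of the clients take part in training. The rest receive a model that was chosen without them. Can it still be fair to them?

The answer depends on the notion of fairness. Zhang et al. (2023) brought *proportional fairness* (Kelly, 1997) to FL: no other model should improve the clients' utilities on average, when each change is measured in relative terms. Their algorithm, PropFair, maximizes the Nash product of the participating clients. They prove an optimization guarantee, check PF on test data against several competing models, and argue informally that PropFair generalizes better than worst-case training. What one would like to know is stronger: that the learned model is PF for the population, against *every* competing model.

Relative changes make this difficult. A group too small to appear in the sample can violate PF by itself if its utility is low enough. One can exclude such groups by assuming a margin, as Zhang et al. do when they require the utilities $M-f_i$ to lie in $[M/2,M]$. But then every model is already PF within a factor of two. We study the problem with no margin. Our contributions are as follows:

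- *Optimal sample complexity.* We show that $O(d\epsilon^{-2}\log((d+1)/\delta))$ clients suffice for every convex body and every population of nonnegative concave utilities (Theorem 4.2). A lower bound matches this in all three parameters (Theorem 4.3).
- *A guarantee for each client.* Under our rule every client, sampled or not, has a deterministic utility floor that it nearly attains with high probability. These floors are approximately PF (Theorem 4.1).
- *A separation from Nash bargaining.* The Nash bargaining solution of the sample has no such guarantee. Repairing it by shrinkage requires quadratically many clients (Proposition 2.2).
- *Test utilities.* If each client holds only $m$ examples, the guarantee holds for expected losses, with the competitor's loss inflated by a factor $1+1/m$ (Corollary 4.4).

This work is theoretical, and the resource we count is clients rather than communication rounds. All proofs are in the appendices.

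**Notations.** The model set $\Theta\subset\mathbb R^d$, $d\ge1$, is compact and convex with nonempty interior, and $c$ is its centroid. We write $\mathcal V$ for the set of continuous concave functions $u:\Theta\to[0,\infty)$ that are not identically zero. Such functions are positive in the interior of $\Theta$. For a probability measure $\mu$ on $\Theta$, we write $\mu[f]=\int f\,d\mu$, and $\operatorname{rv}_\mu(f)=\operatorname{Var}_\mu(f)/\mu[f]^2$ for the relative variance. Logarithms are natural.

## 2 Fair FL Algorithms on a Sample of Clients

### 2.1 Proportional fairness for a population

We identify a client with its utility $u\in\mathcal V$. A *population* is a Borel probability measure $P$ on $\mathcal V$, and the learner observes $S=(u_1,\dots,u_n)\sim P^n$. This covers a finite federation whose clients are sampled with their weights $p_i$. Two examples of utilities are:

- $u=M-f$, where $f\le M$ is a convex loss, as in PropFair;
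- the accuracy of a random mixture of $d+1$ fixed models, which may be arbitrary neural networks. Here $\Theta$ is the simplex of mixture weights.

**Definition 2.1 (PF ratio).** For $\hat\theta\in\Theta$, let
$$\mathrm{PF}_P(\hat\theta)=\sup_{\theta\in\Theta}\ \mathbb E_{u\sim P}\left[\frac{u(\theta)}{u(\hat\theta)}\right],$$
with $0/0=0$ and $a/0=\infty$ for $a>0$.

Ratio $1$ is exact PF. Ratio $1+\epsilon$ means that no model offers an average relative gain above $\epsilon$. The competitor $\theta$ may be chosen after seeing $\hat\theta$.

A ratio of at most $1+\epsilon$ implies *$(1+\epsilon)$-core stability* (Fain et al., 2016; Chaudhury et al., 2022). That is, there is no coalition $C$ with $P(C)>0$ and no model $\theta$ such that
$$P(C)\,u(\theta)>(1+\epsilon)\,u(\hat\theta)\quad\text{for all }u\in C.$$
Indeed, such a coalition alone would contribute more than $1+\epsilon$ to the expectation. Coalitions of every positive mass are covered.

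### 2.2 Why not maximize the Nash product?

FedAvg, AFL (Mohri et al., 2019) and PropFair each optimize an increasing function of the sampled utilities. Take $\Theta=[0,1]$. Let a fraction $\alpha$ of the clients have utility $1-\theta$, and let the others have utility $\theta$. If $\alpha=1/(n+1)$, the sample misses the minority with probability at least $1/e$. All three objectives are then optimized at $\theta=1$, whose PF ratio is infinite.

Bounds on Nash welfare do not settle the question either. In the same example, $\theta=1-\alpha/2$ is within $\alpha$ of the optimal value of $\mathbb E\log u$, but its PF ratio is $2$ for every $\alpha>0$.

A natural repair is to move the solution slightly toward a safe model, such as $c$. It is too expensive in high dimension.

**Proposition 2.2 (shrinkage needs $d^2$ clients).** *For every even $d\ge200$ there is a body $\Theta\subset\mathbb R^d$ with the following property. For every fixed $c'\in\Theta$ there is a population $P$ of affine utilities such that, if $1\le n\le d^2/32$, then with probability at least $3/4$ the sample's Nash product has a unique maximizer $\theta^\circ$, and*
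$$\mathrm{PF}_P\big((1-\gamma)\theta^\circ+\gamma c'\big)>1.02\qquad\text{for all }\gamma\in[0,1].$$

## 3 Adapting the Nash Product to Unseen Clients

### 3.1 The Nash centroid

We use the Nash product as a density on $\Theta$.

> **Algorithm 1: Nash centroid**
>
> **Input:** clients $S=(u_1,\dots,u_n)$ and an exponent $\beta>0$.
>
> 1. Form the probability measure $\rho_S(d\theta)\propto\prod_{i=1}^n u_i(\theta)^\beta\,d\theta$ on $\Theta$.
> 2. Compute $\hat\theta_S=\int\theta\,\rho_S(d\theta)$.
>
> **Output:** the model $\hat\theta_S$.

The output is a single model in the interior of $\Theta$. Like the Nash bargaining solution, it is unaffected by rescaling any client's utility.

The construction itself is classical. For linear utilities on a simplex and $\beta=1$, it is the universal portfolio of Cover (1991). In general it is an iterate of continuous exponential weights (Hazan et al., 2007). What is new is its fairness guarantee, for which we take $\beta$ of order $\epsilon/\log((d+1)/\delta)$.

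### 3.2 What does the exponent control?

A larger $\beta$ improves the fairness bound on the sample. A smaller $\beta$ reduces the influence of each participant. Let $S_{-i}$ denote $S$ without client $i$.

**Proposition 3.1 (basic properties).** *Let $0<\beta\le1/4$ and let $S\in\mathcal V^n$ be arbitrary.*

*(a) For all $\theta\in\Theta$, $\ \frac1n\sum_i u_i(\theta)/u_i(\hat\theta_S)\le1+d/(\beta n)$.*

*(b) For all $i$ and all $v\in\mathcal V$, $\ |v(\hat\theta_{S_{-i}})-v(\hat\theta_S)|\le\sqrt2\,\beta\,v(\hat\theta_S)$.*

*(c) Let $\tilde\theta$ be the average of $K$ independent draws from $\rho_S$, and let $\eta\in(0,1)$. With probability at least $1-d/(K\eta^2)$, we have $v(\tilde\theta)\ge(1-\eta)v(\hat\theta_S)$ for all $v\in\mathcal V$ simultaneously.*

By (b), a client that reports a false utility in $\mathcal V$ changes anyone's utility, including its own, by a factor $1+O(\beta)$.

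By (c), computing the model reduces to sampling from a log-concave density. This takes polynomial time under the usual oracle and rounding assumptions (Lovász and Vempala, 2007). From the clients, the sampler needs only the aggregate $\sum_i\log u_i(\theta)$, which is the PropFair objective up to sign and scale.

## 4 The Statistical Side of the Nash Centroid

### 4.1 A utility floor for every client

For fixed $P$, $n$ and $\beta$, define the *floor* of a client $v\in\mathcal V$ by
$$r(v)=\exp\Big(\mathbb E_S\big[\,2\log\rho_S[\sqrt v\,]\,\big]\Big).\tag{4.1}$$
This number does not depend on the realized sample.

**Theorem 4.1 (utility floors).** *Let $0<\beta\le1/500$ and $\kappa=1/(500\beta)$. For every population $P$:*

*(a) every $v\in\mathcal V$ satisfies*
$$\mathbb E_S\left[\left(\frac{r(v)}{v(\hat\theta_S)}\right)^{\kappa}\right]\le1;$$

*(b) every $\theta\in\Theta$ satisfies*
$$\mathbb E_{u\sim P}\left[\frac{u(\theta)}{r(u)}\right]\le\Gamma:=1+\frac d{\beta(n+1)}.$$

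By (a), a client receives less than $e^{-t}r(v)$ with probability at most $e^{-\kappa t}$. This tail bound is independent of $d$ and $n$, and it holds even for clients outside the support of $P$.

Proposition 3.1(b) alone would only bound the variance of $\log v(\hat\theta_S)$ by $O(n\beta^2)$, which grows with $d$ at our parameter values. The proof instead bounds the *sum* of the $n$ squared influences on $\log\rho_S[v]$ by $O(\beta V)$, where
$$V=\log\rho_S[v]-2\log\rho_S[\sqrt v\,].$$
The mean of $V$ is exactly the distance from $\mathbb E\log\rho_S[v]$ down to $\log r(v)$. Thus a client whose utility fluctuates more also has more room above its floor.

### 4.2 Sample complexity results

**Theorem 4.2 (upper bound).** *Let $0<\beta\le1/500$ and $\delta\in(0,1)$. For every $\Theta$ and every population $P$, with probability at least $1-\delta$,*
$$\mathrm{PF}_P(\hat\theta_S)\le\left(1+\frac d{\beta(n+1)}\right)\left(\frac{d+1}\delta\right)^{500\beta}.$$
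*In particular, let $\epsilon\in(0,1]$, $L=\log((d+1)/\delta)$ and $\beta=\epsilon/(1500L)$. If*
$$n\ge\frac{4500\,dL}{\epsilon^2},$$
*then $\mathrm{PF}_P(\hat\theta_S)\le1+\epsilon$ with probability at least $1-\delta$.*

Uniformity over all competing models costs only $\log(d+1)$. For comparison, a direct uniform convergence argument after shrinkage pays one factor of $d$ for the range of the ratios and another for the logarithm of the size of a net.

**Theorem 4.3 (lower bound).** *Let $\Theta$ be the $d$-dimensional simplex, $0<\epsilon\le1/4$ and $0<\delta\le1/100$. Suppose that a possibly randomized rule, given $n$ clients, returns a $(1+\epsilon)$-core stable model with probability at least $1-\delta$ for every population. Then*
$$n\ge\frac{d+1}{24000\,\epsilon^2}\log\frac{d+1}\delta .$$

Since PF implies core stability, the two theorems determine the worst-case sample complexity of both notions up to a universal constant. We have not optimized the constants.

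The hard populations are a simple form of label skew. Each client holds one class, the model is a distribution over predicted labels, and utility is accuracy. Arbitrary concave utilities on arbitrary convex bodies are therefore no harder than this case.

### 4.3 Clients with finitely many examples

In practice a client knows only its training loss. Let $\ell(\theta,z)\in[0,M]$ be continuous and convex in $\theta$, with $\ell(\cdot,z)\not\equiv M$ for every $z$. A client is now a data distribution $\mathcal D$ drawn from a population $\Pi$, with test loss $f_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z)$.

**Corollary 4.4 (test utilities).** *Suppose each of $n$ independent clients holds $m$ i.i.d. examples and reports $M$ minus its average training loss. With $n$ and $\beta$ as in the second part of Theorem 4.2, the output $\hat\theta$ satisfies, with probability at least $1-\delta$,*
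$$\sup_{\theta\in\Theta}\ \mathbb E_{\mathcal D\sim\Pi}\left[\frac{\big(M-(1+\frac1m)f_{\mathcal D}(\theta)\big)_+}{M-f_{\mathcal D}(\hat\theta)}\right]\le1+\epsilon .$$

The local sample size $m$ need not grow with $d$. A client can therefore be represented without holding enough data to train a model of its own.

## 5 Related Work in Fair FL and Social Choice

The closest works in FL are Zhang et al. (2023) and Chaudhury et al. (2022). They maximize the Nash product to obtain PF and core stability for a given set of clients. Yuan et al. (2022) study generalization to non-participating clients. Cousins (2021) studies learning with welfare objectives over fixed groups, and shows that Nash welfare is hard to estimate near zero utility.

In social choice, Ebadian et al. (2024) study the PF ratio of voting rules. Kroer and Peters (2025) derive approximate PF from approximate Nash welfare for a fixed electorate. Fain et al. (2016) sample from a log-concave density with a different score, and obtain an approximately truthful additive approximation to the core for linear utilities.

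Proportionality from *sampled* agents has been studied for clustering (Chen et al., 2019), budget allocation (Brustle et al., 2025) and committee elections (Kehne, 2026). These guarantees use additive slack or concern groups above a quota. To our knowledge, Theorems 4.2 and 4.3 are the first matching bounds for purely multiplicative PF or core stability with general concave utilities.

Maximizing $\mathbb E\log u$ is an exp-concave learning problem (Mehta, 2017), but excess risk bounds do not imply PF (Section 2.2). For linear utilities on a simplex, where only $d+1$ competitors matter, the order $\sqrt{d\log d/n}$ is familiar from portfolio regret bounds (Orseau et al., 2017). On the populations of Theorem 4.3, our rule is add-$1/\beta$ smoothing. Mourtada (2025) shows the value of confidence-dependent smoothing for estimation in relative entropy. Høgsgaard et al. (2026) use a leave-one-out argument for the expected risk of exponential weights over a finite class.

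## 6 Conclusions

Proportional fairness for an entire population can be learned from a number of clients that is nearly linear in the model dimension, assuming only that utilities are nonnegative and concave. The centroid of a small power of the Nash product attains the optimal rate, while the maximizer does not. Our results do not cover end-to-end training of non-convex networks, where a PF model need not exist. The communication cost of attaining the optimal number of clients also remains open.

## Broader Impact Statement

The population guarantee assumes that participants are drawn from the population that will use the model. It does not correct for groups that are systematically excluded from sampling.

## A Proofs

We use three published results.

**Prékopa's theorem** (Prékopa, 1973). Marginals of log-concave functions are log-concave.

**The Brascamp–Lieb inequality** (Brascamp and Lieb, 1976; see Bobkov and Ledoux, 2000, for convex domains). Let $U$ and $F$ be smooth near $\Theta$, with $\nabla^2U\succ0$, and let $\mu\propto e^{-U}\mathbf 1_\Theta$. Then
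$$\operatorname{Var}_\mu(F)\le\mu\big[\nabla F^\top(\nabla^2U)^{-1}\nabla F\big].$$

**A modified logarithmic Sobolev inequality** (Boucheron et al., 2013, Theorem 6.6). Let $Z$ be a bounded function of independent variables, and let $Z_i$ be any bounded function of all but the $i$-th. With $\phi(x)=e^x-x-1$, for every $\lambda\in\mathbb R$,
$$\lambda\mathbb E[Ze^{\lambda Z}]-\mathbb E[e^{\lambda Z}]\log\mathbb E[e^{\lambda Z}]\le\sum_i\mathbb E\big[e^{\lambda Z}\phi(-\lambda(Z-Z_i))\big].\tag{A.1}$$

### A.1 A first-order condition for the Nash density

The first lemma plays the role of the optimality condition of the Nash bargaining solution. Its proof is an infinitesimal form of the shrinking argument of Blum and Kalai (1999).

**Lemma A.1.** *Let $u_1,\dots,u_N\in\mathcal V$, let $w_i>0$ have sum $W$, and let $\mu\propto\prod_iu_i^{w_i}$ on $\Theta$. For every $\theta\in\Theta$,*
$$\sum_iw_i\,u_i(\theta)\,\mu[1/u_i]\le W+d.$$

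*Proof.* For $s>0$, the map $x\mapsto(x+s\theta)/(1+s)$ sends $\Theta$ into itself and has Jacobian $(1+s)^{-d}$. By concavity,
$$\int_\Theta\prod_iu_i(x)^{w_i}dx\ \ge\ (1+s)^{-d-W}\int_\Theta\prod_i\big(u_i(x)+su_i(\theta)\big)^{w_i}dx.$$
Hence $\mu\big[\prod_i(1+su_i(\theta)/u_i)^{w_i}\big]\le(1+s)^{d+W}$. Taking logarithms and applying Jensen's inequality gives
$$\sum_iw_i\,\mu\big[\log(1+su_i(\theta)/u_i)\big]\le(d+W)s.$$
Divide by $s$, let $s\downarrow0$, and apply Fatou's lemma. ∎

For $v\in\mathcal V$, apply the lemma to the measure proportional to $v\rho_S$ and keep only the term of $v$. This gives
$$\frac{\max v}{\beta n+d+1}\le\rho_S[v]\le\max v.\tag{A.2}$$
With $n=0$ and Jensen's inequality, we recover the classical centroid bound
$$\max v\le(d+1)\,v(c).\tag{A.3}$$

### A.2 Moments of a concave utility

The next lemma uses comparison with the exponential distribution, as in reliability theory (Barlow and Proschan, 1975).

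**Lemma A.2.** *Let $\mu$ have a log-concave density on $\Theta$, and let $v\in\mathcal V$.*

*(a) For $0<b<1$, $\ \mu[v^b]\,\mu[v^{-b}]\le\pi b/\sin(\pi b)$. For $b\le1/4$ this is at most $1+2b^2$.*

*(b) $\operatorname{rv}_\mu(v)\le1$.*

*(c) With $V=\log(1+\operatorname{rv}_\mu(\sqrt v))$, we have $\operatorname{rv}_\mu(\sqrt v)\le2V$ and $\operatorname{rv}_\mu(v)\le28V$.*

*Proof.* The set $\{(\theta,t):v(\theta)>t\}$ is convex. By Prékopa's theorem, $R(t)=-\log\mu(v>t)$ is convex on $[0,\infty)$, with values in $[0,\infty]$. It is also nondecreasing and right-continuous, and $R(0)=0$.

(a) For $x>0$, put $h(x)=\sup\{t\ge0:R(t)<x\}\in(0,\infty)$. Then $h(x)>t$ if and only if $R(t)<x$. So if $T$ is standard exponential, $h(T)$ has the law of $v$ under $\mu$.

The function $h$ is nondecreasing. For $s\in(0,1)$, the inequality $R(st)\le sR(t)$ gives $h(sx)\ge sh(x)$. Therefore $|\log h(x)-\log h(x')|\le|\log x-\log x'|$. With $T'$ an independent copy of $T$,
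$$\mu[v^b]\mu[v^{-b}]=\mathbb E\cosh\Big(b\log\frac{h(T)}{h(T')}\Big)\le\mathbb E\cosh\Big(b\log\frac T{T'}\Big)=\mathbb E[T^b]\,\mathbb E[T^{-b}]=\frac{\pi b}{\sin\pi b}.$$
The bound for $b\le1/4$ follows from $\sin y\ge y-y^3/6$.

(b) Rescale so that $\mu[v]=1$. Convexity and $R(0)=0$ give $R(x+t)\ge R(x)+R(t)$. Integrating $e^{-R(x+t)}$ over $t\ge0$ yields
$$\mu[(v-x)_+]\le\mu(v>x)\qquad(x\ge0).\tag{A.4}$$
Integrating over $x\ge0$ gives $\mu[v^2]/2\le1$.

(c) Let $Y=\sqrt v/\mu[\sqrt v]$, which belongs to $\mathcal V$, and let $D=(Y-1)_+$. Apply (A.4) to $Y$, multiply by $(x-1)^{j-1}$, and integrate over $x>1$. This gives
$$\frac{\mu[D^{j+1}]}{j(j+1)}\le\frac{\mu[D^j]}j .$$
Hence $\mu[D^3]\le3\mu[D^2]$ and $\mu[D^4]\le12\mu[D^2]$.

On $\{Y>1\}$ we have $(Y^2-1)^2=D^4+4D^3+4D^2$. Elsewhere $(Y^2-1)^2\le4(Y-1)^2$. Writing $y=\operatorname{Var}_\mu(Y)=\operatorname{rv}_\mu(\sqrt v)$, we obtain
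$$\operatorname{rv}_\mu(v)=\frac{\operatorname{Var}_\mu(Y^2)}{(1+y)^2}\le\frac{\mu[(Y^2-1)^2]}{1+y}\le\frac{28y}{1+y}\le28\log(1+y).$$
Finally, $y\le1$ by (b), so $y\le2y/(1+y)\le2V$. ∎

### A.3 The total influence of the sample

**Lemma A.3.** *Let $0<\beta\le1/4$ and $S\in\mathcal V^n$. For bounded measurable $f$, put $\Delta_i=\rho_{S_{-i}}[f]-\rho_S[f]$. Then*
$$\max_i\Delta_i^2\le2\beta^2\operatorname{Var}_{\rho_S}(f),\qquad\sum_{i=1}^n\Delta_i^2\le\frac98\,\beta\operatorname{Var}_{\rho_S}(f).$$

*Proof.* Write $\rho=\rho_S$ and $\rho_{-i}=\rho_{S_{-i}}$. Both have log-concave densities. Let
$$\xi_i=\frac{d\rho_{-i}}{d\rho}=\rho_{-i}[u_i^\beta]\;u_i^{-\beta}.$$
By Lemma A.2(a),
$$\rho[\xi_i^2]=\rho_{-i}[u_i^\beta]\,\rho_{-i}[u_i^{-\beta}]\le1+2\beta^2\le9/8.$$
Since $\rho[\xi_i]=1$ and $\Delta_i=\operatorname{Cov}_\rho(f,\xi_i)$, the first claim follows from Cauchy–Schwarz.

For the second claim, we show that for all real $a_1,\dots,a_n$,
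$$\operatorname{Var}_\rho\Big(\sum_ia_iu_i^{-\beta}\Big)\le\beta\sum_ia_i^2\,\rho[u_i^{-2\beta}].\tag{A.5}$$

First suppose that the $u_i$ are smooth, concave and positive near $\Theta$. Let $G$ be the matrix with columns $\nabla u_i/u_i$. For $t>0$, set $U=-\beta\sum_i\log u_i+t\|\theta\|^2/2$, so that $\nabla^2U\succeq\beta GG^\top+tI$. The function $F=\sum_ia_iu_i^{-\beta}$ has gradient $-\beta Gb$, where $b_i=a_iu_i^{-\beta}$. Therefore
$$\nabla F^\top(\nabla^2U)^{-1}\nabla F\le\beta^2\,b^\top G^\top(\beta GG^\top+tI)^{-1}Gb\le\beta\|b\|^2.$$
Apply the Brascamp–Lieb inequality and let $t\downarrow0$ to obtain (A.5).

A general $u\in\mathcal V$ is the infimum of its affine majorants. By compactness, it is uniformly approximated by the minimum of finitely many of them, say $l_1,\dots,l_J$. The function
$$-\frac1s\log\Big(\frac1J\sum_je^{-sl_j}\Big)+\frac1s$$
is smooth and concave, exceeds $u$ on $\Theta$, and tends uniformly to $\min_jl_j$ as $s\to\infty$. Apply (A.5) to such approximations of the $u_i$. The corresponding densities converge uniformly. The negative powers are dominated by those of the $u_i$, and $u_i^{-2\beta}$ is Lebesgue integrable by Lemma A.2(a). Dominated convergence proves (A.5) in general.

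Now take $F=\sum_i\Delta_i\xi_i$. By (A.5), $\operatorname{Var}_\rho(F)\le\frac98\beta\sum_i\Delta_i^2$. Thus
$$\sum_i\Delta_i^2=\operatorname{Cov}_\rho(f,F)\le\Big(\operatorname{Var}_\rho(f)\cdot\frac98\beta\sum_i\Delta_i^2\Big)^{1/2},$$
which proves the second claim. ∎

### A.4 Proof of Theorem 4.1

Fix $v\in\mathcal V$ and define the following functions of $S$:
$$A=\log\rho_S[v],\qquad B=2\log\rho_S[\sqrt v],\qquad V=A-B=\log\big(1+\operatorname{rv}_{\rho_S}(\sqrt v)\big).$$
They are bounded by (A.2), and $r(v)=e^{\mathbb EB}\in(0,\infty)$. Let $A_i,B_i,V_i$ be the same quantities computed from $S_{-i}$.

**Part I: influences.** For $f\in\{v,\sqrt v\}$, put $\eta_i=\rho_{S_{-i}}[f]/\rho_S[f]-1$. Lemmas A.3 and A.2(b) give
$$|\eta_i|\le\sqrt2\,\beta,\qquad\sum_i\eta_i^2\le\tfrac98\beta\operatorname{rv}_{\rho_S}(f).$$
In this range, $|\log(1+\eta_i)|\le\frac54|\eta_i|$. By Lemma A.2(c),
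$$\sum_i(A-A_i)^2\le\tfrac{25}{16}\cdot\tfrac98\cdot28\,\beta V\le50\beta V,$$
$$\sum_i(B-B_i)^2\le4\cdot\tfrac{25}{16}\cdot\tfrac98\cdot2\,\beta V\le15\beta V.$$
Set $a=125\beta$, and note that $(\sqrt{50}+\sqrt{15})^2<125$. For both choices $(Z,Z_i)=(V,V_i)$ and $(Z,Z_i)=(-A,-A_i)$, we conclude that
$$\sum_i(Z-Z_i)^2\le aV,\qquad|Z-Z_i|\le6\beta.$$

Let $\psi_Z(\lambda)=\log\mathbb Ee^{\lambda Z}$. Let $Q_{Z,\lambda}$ be the law with density $e^{\lambda Z-\psi_Z(\lambda)}$ with respect to $P^n$. Its relative entropy with respect to $P^n$ is
$$H_Z(\lambda)=\lambda\psi_Z'(\lambda)-\psi_Z(\lambda)=\lambda^2\big(\psi_Z(\lambda)/\lambda\big)'.$$
Put $\tau=1/(2a)$. For $0<\lambda\le\tau$ we have $|\lambda(Z-Z_i)|\le1$. Since $\phi(x)\le x^2$ on $[-1,1]$, inequality (A.1) gives
$$H_Z(\lambda)\le a\lambda^2\,\mathbb E_{Q_{Z,\lambda}}[V].\tag{A.6}$$

**Part II: the moment bound.** We use the self-bounding and decoupling steps of the entropy method (Boucheron et al., 2003).

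For $Z=V$, (A.6) reads $(\psi_V(\lambda)/\lambda)'\le a\psi_V'(\lambda)$. Integrating over $(0,\tau]$ gives $\psi_V(\tau)/\tau-\mathbb EV\le a\psi_V(\tau)$. Hence
$$\psi_V(\tau)\le2\tau\,\mathbb EV.$$

For $Z=-A$, the variational formula for relative entropy gives
$$\mathbb E_{Q_{-A,\lambda}}[V]\le\frac{H_{-A}(\lambda)+\psi_V(\tau)}\tau\le2aH_{-A}(\lambda)+2\,\mathbb EV.$$
Substitute this into (A.6). Since $2a^2\lambda^2\le1/2$, we get $H_{-A}(\lambda)\le4a\lambda^2\,\mathbb EV$. Dividing by $\lambda^2$ and integrating up to $\kappa=1/(4a)$ yields
$$\frac{\psi_{-A}(\kappa)}\kappa\le-\mathbb EA+4a\kappa\,\mathbb EV=-\mathbb EA+\mathbb EV=-\mathbb EB.$$
In other words, $\mathbb E\big[\rho_S[v]^{-\kappa}\big]\le r(v)^{-\kappa}$. Concavity gives $v(\hat\theta_S)\ge\rho_S[v]$, which proves (a).

**Part III: fairness of the floors.** Let $g=\rho_S[\sqrt v]$. Jensen's inequality gives $\rho_S[v^\beta]\le g^{2\beta}$ and $\rho_S[v^{\beta-1}]\ge g^{2\beta-2}$. Writing $(S,v)$ for the sample with $v$ appended, we obtain
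$$\frac1{r(v)}\le\mathbb E_S[g^{-2}]\le\mathbb E_S\left[\frac{\rho_S[v^{\beta-1}]}{\rho_S[v^\beta]}\right]=\mathbb E_S\big[\rho_{(S,v)}[1/v]\big].$$
Now let $v=u_{n+1}$ be an independent draw from $P$, and let $S^+=(u_1,\dots,u_{n+1})$. By exchangeability and Lemma A.1,
$$\mathbb E_{u\sim P}\left[\frac{u(\theta)}{r(u)}\right]\le\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}u_i(\theta)\,\rho_{S^+}[1/u_i]\le\frac{\beta(n+1)+d}{\beta(n+1)}=\Gamma.$$
This proves (b). ∎

### A.5 Proof of Theorem 4.2

Put $G_\theta(u)=u(\theta)/r(u)$ and $W_S(u)=r(u)/u(\hat\theta_S)$. By Tonelli's theorem and Theorem 4.1,
$$\mathbb E_S\,\mathbb E_u[G_cW_S^\kappa]\le\mathbb E_u[G_c]\le\Gamma.$$
So with probability at least $1-\delta$ over $S$, we have $\mathbb E_u[G_cW_S^\kappa]\le\Gamma/\delta$. This event does not involve the competitor $\theta$.

By (A.3), $G_\theta\le(d+1)G_c$ for every $\theta$. Since $\kappa\ge1$, Hölder's inequality shows that on this event, for all $\theta$,
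$$\mathbb E_u\left[\frac{u(\theta)}{u(\hat\theta_S)}\right]=\mathbb E_u[G_\theta W_S]\le\mathbb E_u[G_\theta]^{1-1/\kappa}\,\mathbb E_u[G_\theta W_S^\kappa]^{1/\kappa}\le\Gamma\left(\frac{d+1}\delta\right)^{1/\kappa}.$$
This is the first claim.

For the second, $L\ge\log2$ ensures that $\beta\le1/500$. Moreover, $500\beta L=\epsilon/3$ and $d/(\beta n)\le\epsilon/3$. The bound is therefore at most $e^{2\epsilon/3}$, which is at most $1+\epsilon$ for $\epsilon\le1$. ∎

### A.6 Proof of Theorem 4.3

Let $k=\lfloor(d+1)/2\rfloor\ge(d+1)/3$ and $\eta=2\epsilon\le1/2$. Index $2k$ coordinates of the simplex by pairs $(j,s)\in[k]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ give mass $(1+s\sigma_j\eta)/(2k)$ to the utility $u(\theta)=\theta_{j,s}$. Draw $\sigma$ uniformly.

**Part I: a stable model reveals half of the signs.** Suppose $\hat\theta$ is $(1+\epsilon)$-core stable. Considering each type of client as a coalition gives
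$$\hat\theta_{j,s}\ge\frac{1+s\sigma_j\eta}{2k(1+\epsilon)}\qquad\text{for all }(j,s).\tag{A.7}$$
Call a coordinate *high* if it is at least $(1+\eta)/(2k(1+\epsilon))$. Let $J$ be the set of $j$ for which exactly one of the coordinates $(j,\pm1)$ is high. For $j\in J$, guess that $\sigma_j$ is the sign of that coordinate.

Under (A.7), all these guesses are correct, and both coordinates are high for each $j\notin J$. Summing the coordinates gives $1+\epsilon\ge1+\eta(k-|J|)/k$. Hence $|J|\ge k/2$.

**Part II: this requires many clients.** Let $D_j$ be the number of sampled clients of type $(j,+1)$ minus the number of type $(j,-1)$. Given the sample and the rule's randomness, the signs are independent, with log-odds $D_j\log\frac{1+\eta}{1-\eta}$. Since $\log\frac{1+\eta}{1-\eta}\le3\eta$, either value of $\sigma_j$ has posterior probability at least $\frac12e^{-3\eta|D_j|}$.

Put $x=n\eta^2/k$ and $y=x+\sqrt x$. Given $\sigma$, the variable $D_j$ has mean $\pm n\eta/k$ and variance at most $n/k$. Thus $\mathbb E[\eta|D_j|]\le y$. By Markov's inequality, $\sum_j3\eta|D_j|\le6ky$ with probability at least $1/2$. On that event, convexity shows that every $J$ with $|J|\ge k/2$ satisfies
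$$\sum_{j\in J}\tfrac12e^{-3\eta|D_j|}\ge\frac{|J|}2e^{-6ky/|J|}\ge q:=\frac k4e^{-12y}.$$
The conditional probability of (A.7) is then at most $e^{-q}$. Hence $\delta\ge(1-e^{-q})/2$, which implies $q\le4\delta$.

Let $L=\log((d+1)/\delta)$, so that $L\ge\log200$. We obtain
$$12y\ge\log\frac k{16\delta}\ge L-\log48\ge\frac L4.$$
Therefore $\max(x,\sqrt x)\ge L/96$, and so $x\ge\min\{L/96,(L/96)^2\}\ge L/2000$. Finally,
$$n=\frac{xk}{4\epsilon^2}\ge\frac{(d+1)L}{24000\,\epsilon^2}.\qquad∎$$

### A.7 Proof of Corollary 4.4

The reported utilities are i.i.d. elements of $\mathcal V$. By Theorem 4.2, with probability at least $1-\delta$, a fresh report $\hat u$ satisfies $\mathbb E[\hat u(\theta)/\hat u(\hat\theta)]\le1+\epsilon$ for all $\theta$.

Fix such a $\hat\theta$, a competitor $\theta$, and the fresh client's distribution $\mathcal D$. Put $X=\hat u(\theta)$, $Y=\hat u(\hat\theta)>0$, $f=f_{\mathcal D}(\theta)$ and $x=\mathbb EX=M-f$. Since $X$ is an average of $m$ i.i.d. variables in $[0,M]$, we have $\operatorname{Var}X\le xf/m$. If $x>0$, Cauchy–Schwarz and Hölder's inequality give
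$$\mathbb E[X/Y]\;\mathbb EY\ge(\mathbb E\sqrt X)^2\ge\frac{x^3}{\mathbb EX^2}\ge\frac{x^2}{x+f/m}\ge\Big(x-\frac fm\Big)_+.$$
The resulting inequality is trivial if $x=0$. Divide by $\mathbb EY=M-f_{\mathcal D}(\hat\theta)$ and average over $\mathcal D$. ∎

### A.8 Proof of Proposition 3.1

(a) Jensen's inequality gives $1/u_i(\hat\theta_S)\le\rho_S[1/u_i]$. Now apply Lemma A.1.

(b) For affine $v\in\mathcal V$ we have $v(\hat\theta_S)=\rho_S[v]$. Lemmas A.3 and A.2(b) then give
$$(1-\sqrt2\beta)\,v(\hat\theta_S)\le v(\hat\theta_{S_{-i}})\le(1+\sqrt2\beta)\,v(\hat\theta_S).$$
A general $v$ is the infimum of its affine majorants, all of which lie in $\mathcal V$. Both inequalities pass to the infimum.

(c) Let $\Sigma$ be the covariance matrix of $\rho_S$. Then $\mathbb E\|\Sigma^{-1/2}(\tilde\theta-\hat\theta_S)\|^2=d/K$. So this norm is at most $\eta$ with probability at least $1-d/(K\eta^2)$. For affine $v\in\mathcal V$, Lemma A.2(b) gives $\|\Sigma^{1/2}\nabla v\|\le v(\hat\theta_S)$. On that event, Cauchy–Schwarz yields $v(\tilde\theta)\ge(1-\eta)v(\hat\theta_S)$. Pass to infima as in (b). ∎

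## B A Failure Case of the Nash Bargaining Solution

We prove Proposition 2.2. Let $k=d/2\ge100$. Let $\Theta$ consist of the pairs $(x,z)$, where $x=(x_0,\dots,x_k)$ is a probability vector and $z\in[0,1]^k$. The two smallest $x$-coordinates of $c'$ are at most $1/k$. Relabel them as $x_0$ and $x_1$.

The population has a majority and $k$ minority types:

| Type | Mass | Utility |
|---|---|---|
| majority | $1-1/k$ | $x_0+k^{-3}\sum_j(1-z_j)$ |
| minority $j\in[k]$ | $1/k^2$ | $x_1+8z_j/k$ |

Let $N_j$ count the sampled clients of minority type $j$, and let $s=\sum_jN_j$. By Markov's inequality, with probability at least $3/4$ we have $s\le4n/k\le k/2$. Assume that this holds.

**The maximizer.** Define $\theta^\circ$ by $x_0=1$ and $z_j=\mathbf 1\{N_j>0\}$. At this point the majority has utility $w\in[1,1+k^{-2}]$, and each sampled minority client has utility $8/k$. The partial derivatives of $\sum_i\log u_i$ at $\theta^\circ$ are
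$$\partial_{x_0}=\frac{n-s}w>\frac n2,\qquad\partial_{x_1}=\frac{sk}8\le\frac n2,\qquad\partial_{z_j}=N_j-\frac{n-s}{k^3w},$$
and all other partial derivatives vanish.

Since $0<(n-s)/(k^3w)<1$, the derivative in $z_j$ is positive when $N_j>0$ and negative otherwise. The linearization at $\theta^\circ$ therefore has $\theta^\circ$ as its unique maximizer over $\Theta$. By concavity, so does the logarithm of the Nash product.

**Shrinkage.** Let $\theta_\gamma=(1-\gamma)\theta^\circ+\gamma c'$. The unsampled minority types have total mass at least $1/(2k)$. Their utility is at most $9\gamma/k$ at $\theta_\gamma$, and at least $1$ when $x_1=1$. Hence
$$\mathrm{PF}_P(\theta_\gamma)\ge\frac1{18\gamma},$$
which exceeds $1.02$ for $\gamma\le1/19$.

The majority has utility at most $1-\gamma+2/k$ at $\theta_\gamma$, and at least $1$ when $x_0=1$. Hence
$$\mathrm{PF}_P(\theta_\gamma)\ge\frac{1-1/k}{1-\gamma+2/k}\ge\frac{0.99}{1.02-\gamma},$$
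which exceeds $1.02$ for $\gamma\ge1/19$. ∎
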